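# Conditions for the Uniqueness of Impartial Trimmed k-Means

Claude

*Autonomous unpublished manuscript*

Let a random variable be approximated by $k$ points after a proportion $\alpha\in[0,1)$ of its mass has been trimmed in the best way. Errors are weighted by a continuous strictly increasing function $\Phi$, and the optimal error is assumed finite if $\alpha=0$. For a log-concave density on the line, the solution is unique unless the density is constant on an interval of probability greater than $1-\alpha$. For an equal mixture of two distinct normal laws on $R^n$ with common covariance $\sigma^2I$, the solution for $k=2$ is unique. For $\Phi(t)=t^p$ and Student's law with $\nu$ degrees of freedom, uniqueness holds for all $k$ and all $\alpha\in(0,1)$ if and only if $\nu\ge p$. For $\Phi(t)=t^p$, fixed $\alpha>0$, and a regular unimodal density on the line, it holds for all large $k$.

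## 1. Introduction

Impartial trimming lets a distribution decide which part of itself is left out of an approximation. Gordaliza [8] introduced it for approximation by one point. He proved that the best sets to retain are balls, and that on the line the best point is unique if the density is differentiable and unimodal and the loss is convex and twice differentiable. Cuesta-Albertos, Gordaliza, and Matrán [3] replaced the single point by $k$ points and obtained what is now a standard method of robust clustering.

The existence theorem was carried over to $k$ points, but the uniqueness theorem was not. Uniqueness is assumed in the consistency theorem of [3] and in the central limit theorem of [7], and the difficulty of checking such assumptions is still pointed out for the descendants of the method [11]. We know of no earlier theorem that verifies it for a class of laws when $k\ge2$ and some mass is trimmed.

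Let $P$ be a law on $R^n$, let $\alpha\in[0,1)$, and let $\Phi:R^+\to R^+$ be continuous and strictly increasing with $\Phi(0)=0$. For centers $m=(m_1,\dots,m_k)$ put $d_m(x)=\min_j\|x-m_j\|$ and

$$V(m)=\inf_\tau\frac{1}{\int\tau\,dP}\int\tau\,\Phi(d_m)\,dP,\tag{1.1}$$

where $\tau$ runs over the measurable maps $R^n\to[0,1]$ with $\int\tau\,dP\ge1-\alpha$. If $\alpha=0$ we assume $\inf V<\infty$. A minimizer of $V$, regarded as a set, is called a *trimmed $k$-mean*.

For $\alpha=0$ this is the problem of optimal quantization. On the line, uniqueness for log-concave densities and convex losses is due, under various regularity conditions, to Fleischer [5], Trushkin [12], and Kieffer [9]. (See Chow [2] and Fort and Pagès [6] for some other classes of laws.) These theorems do not cover (1.1), because trimming caps the loss at a height which depends on the centers, and a capped loss is not convex. Moreover, the laws for which trimmed $k$-means were designed have several modes or heavy tails.

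We prove the following results.

(i) If $P$ has a log-concave density on the line, $V$ is a convex function of the quantile levels of the centers. For every $k$, $\alpha$, and $\Phi$, the trimmed $k$-mean is unique if and only if the set of modes has probability at most $1-\alpha$ (Theorem 4).

(ii) If $P$ is an equal mixture of two distinct normal laws on $R^n$ with common covariance $\sigma^2I$, the trimmed 2-mean is unique for every $\alpha$ and $\Phi$ (Theorem 7). The clusters need not be well separated.

(iii) For $\Phi(t)=t^p$, $p>0$, Student's law with $\nu$ degrees of freedom has a unique trimmed $k$-mean for all $k$ and all $\alpha\in(0,1)$ if and only if $\nu\ge p$. If $\nu>p$, uniqueness also holds for $\alpha=0$ (Theorem 11).

(iv) Let $\Phi(t)=t^p$ and $\alpha>0$. If the density is positive and $C^2$ on an interval, has a single critical point, and tends to zero at both ends, uniqueness holds for all large $k$ (Theorem 12).

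Thus unimodality, which suffices for $k=1$ in [8], does not suffice for $k=2$, but under the conditions of (iv) it suffices again for large $k$. As far as we know, (i) for nonconvex $\Phi$ and (iii) for general $k$ are new even without trimming.

Section 3 collects the facts on existence and on the retained set. Sections 4 and 5 prove (i) and (ii) by comparing the probabilities of unions of balls, and need no convexity or smoothness of $\Phi$. Section 6 proves (iii) and (iv) from the equations of stationarity.

## 2. Notation

The law $P$ is always absolutely continuous, and $\gamma=1-\alpha$. The *coverage* of $m$ at radius $\rho$ is

$$C_m(\rho)=P(d_m\le\rho).$$

If $\alpha>0$, $r=r(m)$ is the smallest radius with $C_m(r)=\gamma$. If $\alpha=0$ we put $r=\infty$. In both cases $B_m=\{d_m\le r\}$.

On the line, the density $f$ is positive and continuous on an open interval $I$ and vanishes outside $\bar I$. The distribution function is $F$, and $Q$ is the inverse of its restriction to $\bar I$. Centers are listed in increasing order.

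## 3. Existence and Shape of the Best Trimming Sets

The first lemma is essentially contained in [3, 8].

**LEMMA 1.** (a) *The infimum in* (1.1) *is attained by the indicator of $B_m$, and*

$$\gamma V(m)=\int_0^\infty(\gamma-C_m(\rho))_+\,d\Phi(\rho).\tag{3.1}$$

(b) *A trimmed $k$-mean exists.*

(c) *Each center of a trimmed $k$-mean is the only nearest center on a subset of $B_m$ of positive probability. On the line, all centers belong to $\bar I$.*

*Proof.* (a) The law $\tau P/\int\tau\,dP$ gives mass at least $(1-C_m(\rho)/\gamma)_+$ to $\{d_m>\rho\}$, with equality for the indicator of $B_m$. Integrate with respect to $d\Phi(\rho)$.

(b) Take a minimizing sequence $m^i$ in which each center converges or escapes to infinity. Define $m$ by taking the limits and putting the escaping centers at $0$. Then $d_m\le\liminf d_{m^i}$, and two applications of Fatou's lemma in (3.1) show that $m$ is optimal.

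(c) A center without this property can be deleted without changing $\int_{B_m}\Phi(d_m)\,dP$. Reinserting it at a new point of the support of $P|_{B_m}$ lowers the integral. On the line, moving a center outside $\bar I$ to the nearest point of $\bar I$ then also lowers it. ∎

**LEMMA 2.** *Let $n=1$ and $\alpha>0$. Suppose that, on $I$, $f$ is strictly increasing to the left of $M=[M_-,M_+]\subset\bar I$, constant on $M$, and strictly decreasing to its right, where $M_-\le M_+$ and $P(M)\le\gamma$. Then every trimmed $k$-mean satisfies $m_{j+1}-m_j\le2r$, so that $B_m=[m_1-r,m_k+r]$.*

*Proof.* Suppose that $a=m_j+r<b=m_{j+1}-r$. Let $B_-$ and $B_+$ be the parts of $B_m\cap I$ to the left and right of $(a,b)$. At least one of the inequalities $b>M_-$ and $a<M_+$ holds, say the first.

For $x\ge b$ put $T(x)=Q(F(x)-\eta)$, with $\eta>0$ so small that $T(b)>\max(a,M_-)$. This map preserves probabilities, and $T'(x)=f(x)/f(T(x))\le1$, strictly for $x>M_+$. Apply it to $B_+$ and to $m_{j+1},\dots,m_k$. The retained mass is unchanged and no distance from a point to its center increases. Optimality therefore forces $P(B_+\cap(M_+,\infty))=0$.

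In particular $a<M_+$, so the same argument gives $P(B_-\cap(-\infty,M_-))=0$. Hence $M$ contains, up to a null set, both $B_m$ and $(a,b)$. This contradicts $P(M)\le\gamma$. ∎

## 4. Uniqueness in the Case of Log-Concave Densities

Quantile coordinates are classical in grouping problems (see Eubank [4]). We combine them with the monotone likelihood ratio property of log-concave location families.

**LEMMA 3.** *Let $f$ be log-concave and $\rho>0$. For $m_1\le\dots\le m_k$ in $\bar I$, the coverage $C_m(\rho)$ is a concave function of $(F(m_1),\dots,F(m_k))$. If $f$ is normal and $k=2$, it is strictly concave.*

*Proof.* The derivative of $t\mapsto F(Q(t)\pm\rho)$ is $f(x\pm\rho)/f(x)$ at $x=Q(t)$. By log-concavity, this is nonincreasing for the sign $+$ and nondecreasing for the sign $-$. So $F(Q(t)+\rho)$ is concave and $F(Q(t)-\rho)$ is convex. Consequently every summand in

$$1-C_m(\rho)=F(m_1-\rho)+\sum_{j<k}\big(F(m_{j+1}-\rho)-F(m_j+\rho)\big)_++\big(1-F(m_k+\rho)\big)\tag{4.1}$$

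is convex. For a normal density the first and last summands are strictly convex in $F(m_1)$ and $F(m_k)$, respectively. ∎

**THEOREM 4 (Uniqueness).** *Let $f$ be a log-concave density on the line and $M$ its set of modes. For every $k$, every $\alpha\in[0,1)$, and every $\Phi$ (with $\inf V<\infty$ if $\alpha=0$):*

(a) *$V$ is convex in $(F(m_1),\dots,F(m_k))$ for ordered centers in $\bar I$.*

(b) *The trimmed $k$-mean is unique if and only if $P(M)\le1-\alpha$.*

*Proof.* Part (a) follows from (3.1) and Lemma 3.

Suppose that $P(M)>\gamma$. We always have $C_m(\rho)\le2k\rho\sup f$. Take the centers of any $k$ adjacent intervals inside $M$, each of probability $\gamma/k$. They give equality for all $\rho\le r$, so they are optimal by (3.1). There are infinitely many such choices.

Now let $P(M)\le\gamma$ and suppose that there are two solutions. Join them by a path $m(\lambda)$, $0\le\lambda\le1$, along which each $F(m_j)$ is affine. By (a), every $m(\lambda)$ is optimal. The integrand in (3.1) is convex in $\lambda$ and continuous in $\rho$, and $d\Phi$ has full support. Hence $(\gamma-C_{m(\lambda)}(\rho))_+$ is affine in $\lambda$ for every $\rho$. From now on $0<\lambda<1$.

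*Step 1. The path is a translation.* A nonnegative affine function on $(0,1)$ is either positive everywhere or zero everywhere. Applied to $(\gamma-C_{m(\lambda)}(\rho))_+$, this shows that $r$ does not depend on $\lambda$. For $\rho<r$ the left side of (4.1) is then affine, and so is each of its convex summands.

The $j$th middle summand is positive exactly when $\rho<h_j=(m_{j+1}-m_j)/2$. Since $h_j\le r$ by Lemma 2, $h_j$ is constant too. Thus $m_j(\lambda)=m_j(1/2)+\delta(\lambda)$ for all $j$. Some $F(m_j(\lambda))$ has nonzero slope, so $\delta$ is $C^1$ and $\delta'\ne0$.

*Step 2. The density is constant on the retained set.* Let $(a,b)$ be the interior of $B_{m(1/2)}$. For $\rho<h_j$, the $j$th middle summand is the sum of the convex functions $F(m_{j+1}-\rho)$ and $-F(m_j+\rho)$, so both are affine. Together with the outer summands and continuity, this shows that $F(x+\delta(\lambda))$ is affine in $\lambda$ for every $x\in(a,b)$. Therefore

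$$f(x+\delta(\lambda))\,\delta'(\lambda)=f(x)\,\delta'(1/2)\qquad\text{for almost all }x\in(a,b).$$

Integrating over $(a,b)$ gives $\gamma\delta'(\lambda)=\gamma\delta'(1/2)$. So $\delta$ is affine, and hence $F$ is affine on $(a-\eta,b+\eta)$ for some $\eta>0$.

If $\alpha=0$, this interval is the whole line, which is impossible. If $\alpha>0$, $f$ is constant on an interval of probability greater than $\gamma$. By log-concavity this interval lies in $M$, a contradiction. ∎

*Remark 5.* For a log-concave density and $\alpha>0$, part (a) also shows that every local minimum of $V$ with centers in $\bar I$ is global.

## 5. Uniqueness in the Case of Two Normal Clusters

Let $\varphi$ and $N$ be the standard normal density and distribution function. We begin on the line, with

$$f(z)=\tfrac12\big(\varphi(z-\theta)+\varphi(z+\theta)\big)=e^{-\theta^2/2}\varphi(z)\cosh\theta z,\qquad\theta>0.\tag{5.1}$$

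For $\theta>1$ this density is bimodal and Lemma 3 does not apply. In place of $F$ we use the coordinate $\zeta$ on $[0,\infty)$ defined by

$$\zeta(0)=0,\qquad\zeta'(z)=\varphi(z-\theta)\,\omega(z),\qquad\omega(z)=1-e^{-2\theta\min(z,\theta)}.$$

**LEMMA 6.** *Let $f$ be given by* (5.1).

(a) *For every $\rho>0$, $C_{(-z,z)}(\rho)$ is a strictly concave function of $\zeta(z)$.*

(b) *If $m_1<m_2$ and $m_1+m_2\ne0$, there is $z>0$ such that $C_{(-z,z)}(\rho)>C_m(\rho)$ for all $\rho>0$.*

*Proof.* Put $S_\rho(z)=F(z+\rho)-F(z-\rho)$ and $H_\rho(z)=F(z+\rho)-\frac12$. Two intervals of equal length are either disjoint or fill their convex hull. Hence, for $x+y\ge0$,

$$C_{(-x,y)}(\rho)=\min\{S_\rho(x)+S_\rho(y),\ H_\rho(x)+H_\rho(y)\}.\tag{5.2}$$

In particular, $C_{(-z,z)}(\rho)$ equals $2H_\rho(z)$ for $z\le\rho$ and $2S_\rho(z)$ for $z\ge\rho$. We need three facts.

(F1) The ratio $H_\rho'(z)/\varphi(z-\theta)$ is a positive combination of $e^{-\rho z}$ and $e^{-(\rho+2\theta)z}$. So $H_\rho$ is increasing, and it is strictly concave as a function of $N(z-\theta)$. Since $\omega$ is nondecreasing, it is also strictly concave as a function of $\zeta$.

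(F2) Let $\rho\le\theta$. Direct calculation gives

$$\frac{-S_\rho'(z)}{\varphi(z)\sinh\theta z}=e^{-(\theta+\rho)^2/2}\,\frac{\sinh(\theta+\rho)z}{\sinh\theta z}-e^{-(\theta-\rho)^2/2}\,\frac{\sinh(\theta-\rho)z}{\sinh\theta z}.$$

The right side is strictly increasing for $z>0$, because $t\coth t$ is increasing. It is positive for $z\ge\theta$, where $f(z-\rho)>f(z+\rho)$. To obtain $-S_\rho'/\zeta'$ we multiply it by a positive constant times $(1-e^{-2\theta z})/\omega(z)$, which is constant up to $\theta$ and increasing afterwards. Thus $S_\rho$ is strictly concave as a function of $\zeta$, and it is decreasing on $[\theta,\infty)$.

(F3) Let $\rho>\theta$ and $K(z)=-S_\rho'(z)/\varphi(z-\theta)$. Up to a positive constant,

$$K(z)=\cosh\big(\theta(z-\rho)\big)\;e^{(\rho-\theta)z}\Big(1-\frac{f(z+\rho)}{f(z-\rho)}\Big).$$

The ratio of densities equals $1$ at $z=0$, and its logarithmic derivative is less than $2\theta-2\rho<0$. Therefore $K(z)<K(z')$ whenever $0\le z<z'$ and $z+z'\ge2\rho$.

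To prove (a), differentiate $C_{(-z,z)}(\rho)$ with respect to $\zeta$. The derivative is strictly decreasing for $z<\rho$ by (F1), and it jumps downward at $z=\rho$. For $z>\rho$ it is strictly decreasing by (F2) if $\rho\le\theta$, and by (F3) if $\rho>\theta$, since $\omega$ is then constant.

To prove (b), write $m=(-x,y)$. By reflection we may assume $y>|x|$. Replacing $x$ by $|x|$ does not decrease (5.2), so let $0\le x<y$. Define $z_0$ and $z_1$ by

$$2N(z_0-\theta)=N(x-\theta)+N(y-\theta),\qquad2\zeta(z_1)=\zeta(x)+\zeta(y).$$

As $\zeta$ is a convex increasing function of $N(\cdot-\theta)$, we have $z_0\le z_1$. Let $z$ be the median of the three numbers $z_0,\theta,z_1$. There are three cases.

*Case 1: $\rho\ge z$.* By (F1), $2H_\rho(z)\ge2H_\rho(z_0)>H_\rho(x)+H_\rho(y)$.

*Case 2: $\rho<z$ and $\rho\le\theta$.* Either $z=z_1$ or $\theta\le z\le z_1$. By (F2), $2S_\rho(z)\ge2S_\rho(z_1)>S_\rho(x)+S_\rho(y)$.

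*Case 3: $\theta<\rho<z$.* Here $z=z_0$. Define $x_s$ and $y_s$ by

$$N(x_s-\theta)=N(z-\theta)-s,\qquad N(y_s-\theta)=N(z-\theta)+s.$$

As $s$ increases from $0$, the pair $(x_s,y_s)$ moves from $(z,z)$ to $(x,y)$. Since $z>\theta$, we have $y_s-z\ge z-x_s$, and so $x_s+y_s>2\rho$. By (F3), the derivative of $S_\rho(x_s)+S_\rho(y_s)$ is $K(x_s)-K(y_s)<0$. Thus $2S_\rho(z)>S_\rho(x)+S_\rho(y)$.

In each case (5.2) gives the assertion. ∎

**THEOREM 7 (Uniqueness).** *Let $P$ be the mixture with equal weights of two normal laws on $R^n$ with distinct means and common covariance $\sigma^2I$. For every $\alpha\in[0,1)$ and every $\Phi$ (with $\inf V<\infty$ if $\alpha=0$), the trimmed 2-mean is unique. Its centers lie on the line through the means, symmetrically about their midpoint.*

*Proof.* We may take $\sigma=1$ and means $\pm\mu$, with $\|\mu\|=\theta$.

We shall use the following observation. Consider a vector $Te+Y$, where $\|e\|=1$ and $Y$ is standard normal in $e^\perp$ and independent of $T$. For centers on the axis spanned by $e$, the coverage at radius $\rho$ is obtained by integrating, over $\{\|Y\|<\rho\}$, the coverage for $T$ at radius $(\rho^2-\|Y\|^2)^{1/2}$. So the strict inequalities of Lemmas 3 and 6 remain valid for such centers.

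Take any pair $c\pm he$, with $h>0$ and $\|e\|=1$. We increase its coverage, at all radii simultaneously, in three steps.

*Step 1. Moving the means onto the line of the centers.* Let $U$ be the union of the balls of radius $\rho$ about $\pm he$. Its probability under the normal law with mean $\xi$ and covariance $I$ is

$$G(\xi)=(2\pi)^{-n/2}e^{-\|\xi\|^2/2}\int_U\cosh\langle\xi,x\rangle\,e^{-\|x\|^2/2}\,dx.$$

On each sphere about the origin, the functions $\cosh\langle\xi,x\rangle$ and $\cosh(\|\xi\|\langle e,x\rangle)$ have the same distribution. The trace of $U$ on the sphere has the form $\{|\langle e,x\rangle|\ge t\}$, the set where the second function is largest. Hence $G(\xi)\le G(\pm\|\xi\|e)$. The inequality is strict unless $\xi$ is a multiple of $e$, as the spheres of radius slightly less than $h+\rho$ show.

The coverage of our pair is $\frac12(G(\mu-c)+G(-\mu-c))$. Put $d_\pm=\|\pm\mu-c\|$. The coverage is then at most that of $\pm he$ for the mixture with means $d_+e$ and $-d_-e$. Half the distance between these means is $\theta'=(d_++d_-)/2\ge\theta$.

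*Step 2. Symmetrizing the centers.* If $d_+\ne d_-$, Lemma 6(b), applied with $\theta'$, gives a pair with strictly larger coverage which is symmetric with respect to the new means. If $d_+=d_-$, the pair is already symmetric. Let $2z$ be the distance between its centers. By symmetry, its coverage equals that of $(\theta'-z)e,(\theta'+z)e$ for the standard normal law.

*Step 3. Restoring the separation.* Suppose that $\theta'>\theta$. Join $(\theta'-z,\theta'+z)$ to its mirror image $(-\theta'-z,-\theta'+z)$ by a path $(m_1,m_2)$ along which $N(m_1)$ and $N(m_2)$ are affine. The standard normal coverage is the same at both ends. By Lemma 3 it is strictly larger at every interior point. At one such point $(m_1+m_2)/2=\theta$, so the pair is $(\theta-z',\theta+z')$ with $z'>0$. If $\theta'=\theta$, simply put $z'=z$. The resulting coverage is that of $\pm z'\mu/\theta$ for $P$.

If any step gives a strict increase, (3.1) shows that the original pair is not optimal. An optimal pair thus has $d_+=d_-=\theta$, that is, $c=0$, and by Step 1 it has $e$ parallel to $\mu$. Among the pairs $\pm z\mu/\theta$, Lemma 6(a) and (3.1) show that $V$ is strictly convex in $\zeta(z)$ where it is finite. So there is only one minimizer. ∎

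## 6. Uniqueness in the Case of Heavy Tails

In this section $n=1$, $\Phi(t)=t^p$ with $p>0$, and $f$ is $C^1$ on $I$. Put $\psi(t)=|t|^{p-1}\operatorname{sign}t$ and

$$E(a,m,b)=\int_a^b\psi(x-m)f(x)\,dx.$$

The substitution $x=m+y$ shows that $E$ is $C^1$ for $a<m<b$ in $I$, with $dE=L\,da+R\,db-Z\,dm$, where

$$L=f(a)(m-a)^{p-1},\qquad R=f(b)(b-m)^{p-1},\qquad Z=L+R-\int_a^b\psi(x-m)f'(x)\,dx.$$

A *cell* is a triple $a<m<b$ in $I$ with $E(a,m,b)=0$. A *$k$-chain* is a sequence

$$s_0<m_1<s_1<\dots<m_k<s_k$$

in which each $(s_{j-1},m_j,s_j)$ is a cell and $2s_j=m_j+m_{j+1}$ for $0<j<k$. Let $r_j$ be the distance from $s_j$ to the adjacent centers. The chain is *balanced* if $r_0=r_k$ and $F(s_k)-F(s_0)=\gamma$.

An optimal center minimizes $\int|x-m|^pf$ over the retained interval that it serves, and the derivative of this integral is $-pE$. Thus, under the hypotheses of Lemma 2, a trimmed $k$-mean with $B_m\subset I$ defines a balanced chain.

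Given a $C^1$ function $\kappa$ and a cell $(a,m,b)$, put

$$D(x)=1-\kappa(x)(x-m),\qquad A=L/D(a),\qquad A'=R/D(b).$$

We call the cell *stable* if $D(a)>0$, $D(b)>0$, and $A+A'\le Z$. For $\kappa=0$ this is the inequality on which the classical log-concave theory rests [5, 9, 12]. The free function $\kappa$ plays the role of Legendre's auxiliary function in the theory of the second variation.

**LEMMA 8.** *If $D>0$ on $[a,b]$, then*

$$A+A'-Z=\int_a^b\psi(x-m)J(x)f(x)\,dx,\qquad J=\frac{f'/f+p\kappa}{D}+\frac{(\kappa'+\kappa^2)(x-m)}{D^2}.$$

*Proof.* The function $G(x)=|x-m|^p\kappa f/D$ is absolutely continuous and equals $\psi(x-m)f\,(1/D-1)$. Hence

$$A+A'-Z=G(b)-G(a)+\int_a^b\psi(x-m)f'.$$

Using $(\kappa/D)'=(\kappa'+\kappa^2)/D^2$ and $1+\kappa\,(x-m)/D=1/D$, we obtain $G'+\psi(x-m)f'=\psi(x-m)Jf$. ∎

The next proof uses the shooting method of Lloyd and Max, whose monotonicity for log-concave densities was proved by Trushkin [13].

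**PROPOSITION 9.** *Let $W\subset I$ be an open interval and $\alpha>0$. Suppose that all cells of all $k$-chains in $W$ are stable, and that $\kappa(s_0)<0<\kappa(s_k)$ for every balanced $k$-chain in $W$. Then $W$ contains at most one balanced $k$-chain.*

*Proof. Step 1. Variations of a chain.* Let a dot denote differentiation along a $C^1$ family of chains in $W$, and put $y_j=\dot r_j-\kappa(s_j)r_j\dot s_j$. For the $j$th cell, written $(a,m,b)$, we have

$$y_{j-1}=\dot m-D(a)\dot a,\qquad y_j=D(b)\dot b-\dot m.\tag{6.1}$$

The equation $L\dot a+R\dot b=Z\dot m$ becomes

$$A'y_j=Ay_{j-1}+(Z-A-A')\dot m.\tag{6.2}$$

By (6.1), (6.2), and stability,

$$y_{j-1}>0,\ \dot m_j>0\quad\Longrightarrow\quad y_j>0,\ \dot s_j>0,\ \text{and, if } j<k,\ \dot m_{j+1}>0.\tag{6.3}$$

The same equations give

$$R\,\dot b\,y_j-L\,\dot a\,y_{j-1}=(Z-A-A')\dot m^2+Ay_{j-1}^2+A'y_j^2\ge0.\tag{6.4}$$

In other words, $f(s_j)r_j^{p-1}\dot s_jy_j$ is nondecreasing in $j$.

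*Step 2. Any two points $a<b$ of $W$ are the ends of exactly one $k$-chain, and it is a $C^1$ function of $(a,b)$.* A chain is obtained by minimizing $\int_a^bd_m^pf$ (Lemma 1).

Since $E$ is strictly increasing in its last argument, a chain is determined by $(s_0,m_1)$. By the implicit function theorem, the pairs $(s_0,m_1)$ which give a chain in $W$ form an open set, on which the chain is $C^1$. Fix $s_0=a$ and differentiate with respect to $m_1$. Then $y_0=\dot m_1=1$, and (6.3) gives $\dot s_j>0$ for all $j\ge1$.

Suppose that a component of the set of admissible values of $m_1$ has a left endpoint greater than $a$. As $m_1$ decreases to this endpoint, the $s_j$ decrease to limits in $W$. The centers converge too, and the equations persist. In the limit, $m_j>s_{j-1}$ implies $s_j>m_j$, which implies $m_{j+1}>s_j$. So the limit is a chain, contradicting openness.

The admissible values of $m_1$ therefore form a single interval, on which $\dot s_k>0$. This proves the claim.

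*Step 3. Moving the ends.* Consider the chain with ends $Q(u)$ and $Q(u+\gamma)$, where $u$ ranges over the interval on which both lie in $W$. Differentiation in $u$ gives $f(s_0)\dot s_0=f(s_k)\dot s_k=1$. At a point where $r_0=r_k$, (6.4) yields $y_k\ge y_0$, that is,

$$\dot r_k-\dot r_0\ge r_0\Big(\frac{\kappa(s_k)}{f(s_k)}-\frac{\kappa(s_0)}{f(s_0)}\Big)>0.$$

Thus $r_k-r_0$ has a positive derivative at each of its zeros, and so it has at most one zero. ∎

**THEOREM 10 (Uniqueness).** *Let $\Phi(t)=t^p$, and let $f$ be an even positive $C^1$ density on the line. Suppose that*

$$\beta(x)=-\frac{(1+x^2)f'(x)}{xf(x)}$$

*is nondecreasing and at least $p+1$ on $(0,\infty)$. Then the trimmed $k$-mean is unique for every $k$ and every $\alpha\in(0,1)$. If $\int|x|^pf<\infty$, the same holds for $\alpha=0$.*

*Proof.* Take $\kappa(x)=x/(1+x^2)$. Then $D(x)=(1+mx)/(1+x^2)$ and $\kappa'+\kappa^2=(1+x^2)^{-2}$, so that

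$$J(x)=-\frac{m(1+x^2)}{(1+mx)^2}-\chi(x),\qquad\chi(x)=\frac{(\beta(x)-p-1)\,x}{1+mx},\qquad\chi(0)=0.\tag{6.5}$$

*Step 1. Every cell is stable.* By symmetry let $m=\tan\vartheta\ge0$. Write $a=\tan(\vartheta-t_-)$ and $b=\tan(\vartheta+t_+)$, with the angles $\vartheta$, $\vartheta-t_-$, $\vartheta+t_+$ in $(-\pi/2,\pi/2)$. Under the substitution $x=\tan(\vartheta+t)$,

$$\psi(x-m)f(x)\,dx=(\cos\vartheta)^{1-p}\,\psi(\sin t)\,h(\vartheta+t)\,dt,\qquad h(s)=\frac{f(\tan s)}{\cos^{p+1}s}.$$

The cell equation therefore says that the function

$$w(t)=(\sin t)^{p-1}\big(h(\vartheta+t)1_{\{t<t_+\}}-h(\vartheta-t)1_{\{t<t_-\}}\big),\qquad 0<t<\max(t_-,t_+),$$

has integral zero.

Since $\beta\ge p+1$, the even function $h$ is nonincreasing in $|s|$. Hence $h(\vartheta-t)\ge h(\vartheta+t)$ for $0<t<t_+$, which forces $t_-\le t_+<\pi/2$. As $1+mx=\cos t/(\cos\vartheta\cos(\vartheta+t))$, it follows that $D>0$ on $[a,b]$.

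Moreover, $w\le0$ on $(0,t_-)$ and $w\ge0$ afterwards, so $\int w(t)\cos^{-2}t\,dt\ge0$. The first term of (6.5) equals $-\sin\vartheta\cos\vartheta/\cos^2t$. Its contribution to the integral in Lemma 8 is thus nonpositive.

The function $\chi$ is nonpositive on $[a,b]\cap(-\infty,0]$, and it is nonnegative and nondecreasing on $[0,\infty)$. Using the cell equation once more, we obtain

$$Z-A-A'\ge\int_a^b\psi(x-m)\big(\chi(x)-\chi(m)\big)f(x)\,dx,\tag{6.6}$$

and the integrand is nonnegative.

*Step 2. The case $\alpha>0$.* If a chain has $s_0\ge0$, then $f$ is strictly decreasing along it, and the cell equations give $r_0<r_1<\dots<r_k$. Similarly, $s_k\le0$ gives $r_0>r_k$. So a balanced chain has $s_0<0<s_k$. Lemma 2 and Proposition 9, with $W$ the whole line, give uniqueness.

*Step 3. The case $\alpha=0$.* For $k=1$, the equation $E(-\infty,m,\infty)=0$ forces $m=0$, since $f$ is strictly decreasing in $|x|$. Let $k\ge2$. The two outer cells are now unbounded. By the moment assumption, $E(a,m,b)$ and its derivatives in $a$ and $m$ converge locally uniformly as $b\to\infty$.

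Suppose that $E(a,m,\infty)=0$ with $a$ finite. Then $m>0$. Take cells $(a_i,m,b_i)$ with $b_i\uparrow\infty$ and $a_i\downarrow a$. The moment assumption implies $\beta>p+1$ for large $x$, so the right side of (6.6) stays bounded away from zero for large $i$. In the limit we get $D(a)>0$ and $A<Z$. By reflection, a cell $(-\infty,m,b)$ has $D(b)>0$ and $A'<Z$.

Start from $s_0=-\infty$, use $m_1$ as the parameter, and construct the first $k-1$ cells with $s_{k-1}$ finite. Equation (6.2) holds for the first cell with $A=0$, and gives $y_1>0$. By (6.1) and (6.3), $y_j>0$ and $\dot s_j>0$ for $1\le j<k$. As in Step 2 of Proposition 9, the admissible values of $m_1$ form an interval.

Put $m_k=2s_{k-1}-m_{k-1}$. Every solution is a zero of the function $m_1\mapsto E(s_{k-1},m_k,\infty)$. At any zero, its derivative is

$$L\dot s_{k-1}-Z\dot m_k=-(Z-A)\dot m_k-Ay_{k-1}<0,$$

because $\dot m_k=y_{k-1}+D(s_{k-1})\dot s_{k-1}>0$. So there is only one zero. ∎

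**THEOREM 11 (Student's laws).** *Let $P$ be Student's law with $\nu>0$ degrees of freedom, and let $\Phi(t)=t^p$.*

(a) *If $\nu\ge p$, the trimmed $k$-mean is unique for every $k$ and every $\alpha\in(0,1)$. If $\nu>p$, it is also unique for $\alpha=0$.*

(b) *If $\nu<p$, the trimmed 2-mean is not unique for any sufficiently small $\alpha>0$.*

*Proof.* After a change of scale, $f$ is proportional to $(1+x^2)^{-(\nu+1)/2}$, and $\beta=\nu+1$. Theorem 10 gives (a).

Suppose that $\nu<p$ and that uniqueness holds along a sequence $\alpha\to0$. The solutions are then symmetric, with chains $-b<-m<0<m<b$, where $b\to\infty$. Let $L,R,Z$ refer to the cell $(0,m,b)$. Translate both centers while retaining $[-b,b]$. The second derivative of the integrated loss is $2p(Z-L)$, so optimality requires $Z\ge L$. Passing to a subsequence, we contradict this in one of two cases.

*Case 1: $m$ stays bounded.* The cell equation shows that $m$ stays away from $0$ and that $\int_1^\infty x^{p-1}f<\infty$, that is, $\nu>p-1$. Hence $R/D(b)=O(b^{p-1-\nu})\to0$.

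We have $D>0$ on $[0,b]$ and $D(0)=1$. The function $h$ of the previous proof is now increasing on $[0,\pi/2)$. So $t_+\le t_-=\vartheta$, the signs of $w$ are reversed, and the first term of (6.5) makes a nonnegative contribution. Lemma 8 gives

$$L+\frac R{D(b)}-Z\ge\frac{p-\nu}{1+m^2}\int_0^b\frac{|x-m|^p}{1+mx}f(x)\,dx.$$

The right side stays away from zero, so eventually $Z<L$.

*Case 2: $m\to\infty$.* By the cell equation,

$$\Lambda:=\int_m^b(x-m)^{p-1}f=\int_0^m(m-x)^{p-1}f=O(m^{p-1}).$$

Since $f$ decreases, $b-m>m$ and $R\le p\Lambda/(b-m)=O(m^{p-2})$. On $[m/2,b]$ we have $|f'|\le2(\nu+1)f/m$, so $\int_{m/2}^b|\psi(x-m)f'|=O(m^{p-2})$. Finally, integration by parts gives

$$L-\int_0^{m/2}\psi(x-m)f'=(m/2)^{p-1}f(m/2)+(p-1)\int_0^{m/2}(m-x)^{p-2}f=O(m^{p-2}).$$

Thus $Z=O(m^{p-2})$, whereas $L=f(0)m^{p-1}$. ∎

Our last theorem is in the spirit of the eventual uniqueness results for splines with free knots [1, 2]. We use the one-dimensional case of Zador's theorem [10, Chap. 2]: for $p>0$, $q=1/(p+1)$, and a compact interval $[a,b]\subset I$,

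$$\lim_{k\to\infty}k^p\min_m\int_a^bd_m^p\,f=2^{-p}q\Big(\int_a^bf^q\Big)^{p+1}.\tag{6.7}$$

**THEOREM 12 (Uniqueness for large $k$).** *Let $f$ be $C^2$ on $I$, tend to zero at both ends of $I$, and have exactly one critical point in $I$. Let $\Phi(t)=t^p$ and $\alpha\in(0,1)$. There is $k_0=k_0(f,p,\alpha)$ such that the trimmed $k$-mean is unique for all $k\ge k_0$.*

*Proof. Step 1. Location of the retained interval.* For $u\in[0,\alpha]$ put

$$H(u)=\int_u^{u+\gamma}f(Q(t))^{q-1}dt\in(0,\infty].$$

This is the integral of $f^q$ between the quantiles of levels $u$ and $u+\gamma$. Its derivative changes sign once, from negative to positive, at the point $u_*\in(0,\alpha)$ for which $a_*=Q(u_*)$ and $b_*=Q(u_*+\gamma)$ satisfy $f(a_*)=f(b_*)$.

By Lemma 2, a trimmed $k$-mean retains the quantile levels in some interval $[u_k,u_k+\gamma]$. Suppose that $u_k\to u$ along a subsequence. Apply (6.7) to compact subintervals of the interior of the limiting interval, and compare with the best approximation on $[a_*,b_*]$. This gives $H(u)\le H(u_*)$, so $u=u_*$.

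Put $g=f'/f$, so that $g(a_*)>0>g(b_*)$. Choose an open interval $W\supset[a_*,b_*]$ with compact closure in $I$, so small that for some $c>0$ every $[a,b]\subset W$ of probability $\gamma$ has $g(a)\ge c$ and $g(b)\le-c$. For large $k$, all trimmed $k$-means define balanced chains in $W$.

*Step 2. Chains in $W$ have short cells.* Bounding $f$ by its extreme values in the cell equation gives

$$p\,|\log(r_j/r_{j-1})|\le(s_j-s_{j-1})\sup_W|g|.$$

Hence the ratios of the $r_j$ are bounded independently of $k$. All cells of all $k$-chains in $W$ therefore have length $O(1/k)$, uniformly.

*Step 3. Short cells are stable.* Let $v$ solve $(p+1)v'-gv=-1$ on $I$, and take $\kappa=-qg+\varepsilon v$. As $x-m\to0$, uniformly on $\bar W$, we have $D(x)\to1$ and

$$\frac{J(x)-J(m)}{x-m}\to g'+g\kappa+(p+1)(\kappa'+\kappa^2)=-\varepsilon+(p+1)\varepsilon^2v^2,$$

the limit being evaluated at $m$. Fix $\varepsilon>0$ so small that this limit is negative and $\varepsilon|v|<qc$ on $\bar W$.

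By the cell equation, $J$ may be replaced by $J-J(m)$ in Lemma 8. So all sufficiently short cells in $W$ are stable. Balanced chains in $W$ satisfy $\kappa(s_0)<0<\kappa(s_k)$, and Proposition 9 completes the proof. ∎

*Remark 13.* In Theorem 4, log-concavity cannot be weakened to convexity of $f^{-1/c}$, however large $c$ is. Let $f$ be proportional to $(1+|x|)^{-c}$, $c>1$, and take $\Phi(t)=t^2$, $k=2$, and any $\alpha\in(0,1)$. A unique solution would be symmetric, with endpoints $(s_0,s_1,s_2)=(-b,0,b)$ and centers $\pm m$. Replace each $m_j$ by $m_j+t$ and each $F(s_j)$ by $F(s_j)+tf(s_j)$. This preserves the retained mass. The second derivative of the integrated loss at $t=0$ is $-4\int_0^b(x-m)f'$. It is negative, because $f'/f$ is strictly increasing on $(0,b)$ and $\int_0^b(x-m)f=0$. So uniqueness fails at every positive trimming level.

*Remark 14.* In dimension greater than one, our results cover only two centers and the mixtures of Theorem 7. The symmetrization in Lemma 6 uses the equality of the weights and of the variances. We leave open the cases of unequal clusters and of more than two clusters.
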